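# Frequency-Domain Stability of First Order Reset Control Systems with Unstable Base Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset elements are used for their phase lead, yet the $H_\beta$ condition and the frequency response tests derived from it apply only to loops that are already stable without reset. In this paper that requirement is removed for single loops with a rational plant and one first order zero-crossing reset element, with reset factor $|\gamma|<1$ and no shaping filter. An integral inequality of Nash type is proved, which bounds the phase lead of the element from below for non-sinusoidal inputs. It yields sufficient frequency response conditions for an exponential input-to-state bound along every solution. For the generalized first order reset element the test allows any relative degree and contains the $H_\beta$ condition. For this element and $0\le\gamma<1$, the range of the two multiplier parameters is exact: outside it, some plant passes the test and sustains an oscillation. For the Clegg integrator the test covers plants of relative degree one and two. With full reset it certifies, on a class of third order loops, $50.4^\circ$ of the $51.9^\circ$ of lead predicted by the describing function.

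## 1 Introduction

Bode's gain-phase relation limits what linear controllers can achieve in precision motion systems. Reset controllers are a simple non-linear alternative. The Clegg Integrator (CI) [6], the First Order Reset Element [10] and its generalization with partial reset (GFORE) [16] have Describing Functions (DF) with less phase lag than their base linear filters [9]. Designs such as the "Constant in gain Lead in phase" (CgLp) compensator [16] use this difference to supply phase margin.

The DF is an approximation, so stability has to be proved separately. Piecewise quadratic Lyapunov functions [17] and conditions on the reset instants [2] can handle an unstable base linear system, but they need a parametric model. The circle criterion of [14] and the scaled graph methods of [8,13] work with Frequency Response Functions (FRF), but they were developed for reset laws other than the zero-crossing law. For that law the main frequency-domain tools are passivity [5] and the $H_\beta$ condition [1,3].

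Dastjerdi, Astolfi and HosseinNia [7] turned the $H_\beta$ condition into a graphical test on the Nyquist Stability Vector (NSV), and identified a general FRF-based stability method as an open question. Hosseini and HosseinNia [11] extended the test to parallel architectures. Both tests assume that the base linear system is stable, and for the CI they require a plant of relative degree one. They can therefore show that reset preserves stability, but never that reset provides it. A design that depends on the phase lead of the reset element for its stability is out of their reach.

In this paper an FRF test which accounts for this lead is developed for first order elements without a shaping filter. The results are the following.

- An explicit two-parameter family of integral inequalities is established for the reset element (Theorem 1). The base linear filter violates them in a frequency band.
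- These inequalities give sufficient stability conditions that allow an unstable base linear system. Theorem 2 treats the GFORE with any relative degree. Theorem 3 treats the CI with relative degree one or two.
- For the GFORE with reset factor in $[0,1)$, the test is valid for all plants if and only if the two parameters lie in the stated range (Theorem 4).

The use of integral quadratic constraints follows [15], and the storage function is built by the classical method of fields of extremals. For the CI with full reset, Theorem 1 reduces to the known sharp one-dimensional Nash inequality [4]. Its extension to the GFORE and its use in reset control appear to be new.

Section 2 describes the system. Section 3 proves the inequality, and Section 4 contains the stability conditions and their converse. Examples are given in Section 5 and conclusions in Section 6.

## 2 Preliminaries

Let $\lambda\ge0$ and $-1<\gamma<1$. The reset element has input $e$, state $x$ and a sign variable $q\in\{-1,1\}$:

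$$
\begin{cases}\dot x=-\lambda x+e,\quad \dot q=0,\quad qe\ge0,&\text{between resets},\\ x^+=\gamma x,\quad q^+=-q,\quad e=0,&\text{at resets}.\end{cases}\tag{1}
$$

Thus $e$ cannot change sign without a reset. The base transfer function is $C_R(s)=1/(s+\lambda)$. The element is a GFORE if $\lambda>0$ and a CI if $\lambda=0$.

The plant, the linear controllers and any branch parallel to the element are collected in

$$
\dot\zeta=A\zeta+Bx+B_ww,\qquad e=-C\zeta+D_ww.\tag{2}
$$

In particular, the Proportional Clegg Integrator (PCI) is covered by $\lambda=0$. The input $w$ contains references, disturbances and noise, and is continuous and bounded. The triple $(A,B,C)$ is a minimal realization of a non-zero transfer function $G=n_G/d_G$, where $d_G(s)=\det(sI-A)$. The matrix $A$ may be unstable. The base open loop is $L=C_RG$, and $z=(\zeta,x)$.

**Definition 1.** A solution is a trajectory of (1), (2) on an interval $[0,T)$, $T\le\infty$, with finitely many resets in each compact subinterval. The system is exponentially input-to-state stable (ISS) if there exist $K,\alpha>0$ such that every solution satisfies

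$$
|z(t)|\le K\exp(-\alpha t)|z(0)|+K\|w\|_\infty,\qquad 0\le t<T .
$$

No dwell time is assumed, and existence of solutions is not studied here. When the reset instants are well-posed in the sense of [7], this estimate gives global exponential stability and the bounded-input bounded-state property.

The NSV of [7] has, up to a positive scaling, the components

$$
\mathcal N_\chi=\Re\big(L(1+L^*)\big),\qquad \mathcal N_\Upsilon=\Re\big(C_R(1+L^*)\big),
$$

evaluated at $s=j\omega$. The $H_\beta$ condition requires that the base linear system be stable and that $(\beta L+C_R)/(1+L)$ be Strictly Positive Real (SPR) for some $\beta\in\mathbb R$.

The DF of (1) is $(1+j\theta_{DF}(\omega))C_R(j\omega)$, where [9]

$$
\theta_{DF}(\omega)=\frac2\pi\,\frac{\omega^2}{\lambda^2+\omega^2}\,\frac{(1-\gamma)(1+\exp(-\pi\lambda/\omega))}{1+\gamma \exp(-\pi\lambda/\omega)} .
$$

The predicted phase lead is $\arctan\theta_{DF}$. The DF is used below only for comparison.

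## 3 Phase lead inequality for first order reset elements

In this section a family of multipliers is introduced, each with an associated pair of signals $(x_*,e_*)$.

**Definition 2.** A multiplier is a function $\psi(\omega)=c-b\omega^2$ of the following form.

(1) For $\lambda>0$, choose $0<\omega_1<\omega_2$ and set

$$
b=\frac{\lambda}{(\lambda^2+\omega_1^2)(\lambda^2+\omega_2^2)},\qquad c=b(\lambda^2+\omega_1^2+\omega_2^2).
$$

With $\varphi_i=\arctan(\omega_i/\lambda)$, let

$$
e_*(t)=\sum_{i=1}^2\frac{\cos\omega_it}{\sin\varphi_i},\qquad x_*(t)=\sum_{i=1}^2\frac{\cos(\omega_it-\varphi_i)}{\omega_i},
$$

$$
h_1=\frac{\pi/2-\varphi_1}{\omega_1},\qquad h_2=\frac{3\pi/2-\varphi_2}{\omega_2}.
$$

The multiplier is *regular* if $h_1\le h_2$.

(2) For $\lambda=0$, choose $c,\Omega>0$ and set

$$
b=c/\Omega^2,\qquad e_*(t)=1+\cos\Omega t,\qquad x_*(t)=c+t+\frac{\sin\Omega t}{\Omega}.
$$

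The multiplier is *regular* if $c\Omega\le\pi$.

For $\lambda>0$, the multiplier interpolates $\Re C_R(j\omega)$ at $\omega_1$ and $\omega_2$, and

$$
1-\lambda c=\sin^2\varphi_1\sin^2\varphi_2>0.\tag{3}
$$

**Lemma 1.** Let $\psi$ be regular. Then $e_*$ has a smallest positive zero $h$, one has $x_*(h)>0$, and

$$
\Gamma:=-x_*(-h)/x_*(h)\in[0,1).
$$

Moreover, with $y_*(t)=x_*(-t)$, the following statements hold.

(a) $\dot x_*=e_*-\lambda x_*$, and

$$
x_*+y_*=2(ce_*+b\ddot e_*),\tag{4}
$$

$$
b\dot e_*^2+ce_*^2-e_*(x_*+y_*)+\lambda x_*y_*=0.\tag{5}
$$

(b) $\Gamma=0$ if and only if the regularity condition holds with equality.

(c) If $\Gamma>0$, then $e_*\dot x_*-x_*\dot e_*>0$ on $(-h,h)$.

(d) If $\lambda>0$, then $\omega_1<\pi/(2h)<\omega_2<3\pi/(2h)$.

**Proof.** See Appendix A. ∎

**Definition 3.** A multiplier is *admissible* if it is regular and $\gamma\le\Gamma$.

For $\gamma\le0$ every regular multiplier is admissible. For the CI, $\Gamma=(\pi-c\Omega)/(\pi+c\Omega)$.

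**Lemma 2.** Let $\psi$ be admissible with $\Gamma>0$. There is a $C^1$ function $S(x,e)$ on the half-plane $e\ge0$, positively homogeneous of degree two, such that for all $x,v\in\mathbb R$ and $e\ge 0$

$$
S_x\,(e-\lambda x)+S_e\,v\le ex-ce^2+bv^2,\tag{6}
$$

$$
0\le S(-\gamma x,0)\le S(x,0).\tag{7}
$$

**Proof.** By Lemma 1, the polar angle of $(x_*(t),e_*(t))$ decreases strictly from $\pi$ to $0$ on $[-h,h]$. Hence $(\rho,t)\mapsto\rho\,(x_*(t),e_*(t))$ is a homeomorphism from $(0,\infty)\times[-h,h]$ onto the closed half-plane without the origin, and a diffeomorphism in the interior. Define $S(0,0)=0$ and

$$
S(\rho x_*,\rho e_*)=\rho^2S_*,\qquad S_*=be_*\dot e_*-\tfrac12x_*y_* .
$$

Since $\dot y_*=\lambda y_*-e_*$, equations (4) and (5) give, in turn,

$$
\dot S_*=e_*x_*-ce_*^2+b\dot e_*^2=-y_*\dot x_*+2b\dot e_*^2.\tag{8}
$$

In addition, $2S_*=-y_*x_*+2b\dot e_*e_*$. These are the derivatives of $S$ in $t$ and in $\rho$ at $\rho=1$, so

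$$
(S_x,S_e)=\rho\,(-y_*,\,2b\dot e_*).
$$

This gradient extends continuously to the closed half-plane, so $S$ is $C^1$ there. At $(x,e)=\rho(x_*,e_*)$, equation (8) yields

$$
S_x(e-\lambda x)+S_ev=ex-ce^2+bv^2-b(v-\rho\dot e_*)^2,
$$

which proves (6).

Setting $t=\pm h$ gives $S(x,0)=\Gamma x^2/2$ for $x\ge0$, and $S(x,0)=x^2/(2\Gamma)$ for $x\le0$. If $\gamma\le0$, then (7) follows from homogeneity. If $0<\gamma\le\Gamma$, then

$$
S(-\gamma x,0)\le\frac{\gamma^2x^2}{2\Gamma}\le\frac{\Gamma x^2}{2}\le S(x,0).\tag{9}
$$

∎

**Theorem 1.** Let $\psi$ be admissible. Let $e$ be absolutely continuous on $[0,T]$, with $\dot e\in L_2$ and $e(0)=e(T)=0$. Then every response of (1) with $x(0)=0$ and finitely many resets satisfies

$$
\int_0^Tex\,dt\ \ge\ c\int_0^Te^2dt-b\int_0^T\dot e^2dt.\tag{10}
$$

**Proof.** Suppose $\Gamma>0$. The function $S(qx,qe)$ starts at zero and ends at a non-negative value. By (7) it does not increase at resets. Integrating (6) gives (10). If $\Gamma=0$, then $\gamma\le0$, and by Lemma 1(b) $\psi$ is a limit of admissible multipliers with $\Gamma>0$. ∎

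To interpret (10), define

$$
\theta_\psi(\omega)=\frac{(\lambda^2+\omega^2)\psi(\omega)-\lambda}{\omega}=\begin{cases}b(\omega^2-\omega_1^2)(\omega_2^2-\omega^2)/\omega,&\lambda>0,\\ c\,\omega(1-\omega^2/\Omega^2),&\lambda=0.\end{cases}\tag{11}
$$

A frequency response $(1+j\theta)C_R(j\omega)$ has real part at least $\psi(\omega)$ exactly when $\theta\ge\theta_\psi(\omega)$. Thus (10) is the inequality that a phase lead of $\arctan\theta_\psi$ would produce. The base linear filter has $\theta=0$ and violates it wherever $\theta_\psi>0$.

**Remark 1.** In [7] the state is also reset when $e$ touches zero without changing sign. This corresponds to allowing $q^+=q$ in (1). Since (9) does not depend on signs, all results of this paper hold for that law if $\gamma\le\Gamma$ is replaced by $|\gamma|\le\Gamma$.

## 4 Stability analysis of reset control systems with first order reset elements

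The following lemma is used for both the GFORE and the CI.

**Lemma 3.** Let $\psi$ be admissible with $\Gamma>0$, let $0\le\nu<1$ and $\beta,\mu\in\mathbb R$, and define

$$
\sigma(x,e,v)=ex-(1-\nu)\lambda x^2-\nu(ce^2-bv^2)-\beta(xv-\lambda xe+e^2)+2\mu ev .
$$

The system (1), (2) is exponentially ISS if both of the following conditions hold.

(a) There is $a>0$ such that $\sigma(x,e,-ae)\le0$ for all $x,e$.

(b) There are $P=P^T>0$ and $\delta>0$ such that, for all $\zeta,x$,

$$
2\zeta^TP(A\zeta+Bx)+\sigma\big(x,-C\zeta,-C(A\zeta+Bx)\big)\le-\delta|\zeta|^2 .
$$

**Proof.** See Appendix B. ∎

### 4.1 Reset control systems with GFORE

**Definition 4.** The extended NSV is $[\mathcal N_\chi\ \ \mathcal N_\Upsilon\ \ \mathcal N_\psi]^T$, where

$$
\mathcal N_\psi(\omega)=\psi(\omega)|L(j\omega)|^2-\lambda|C_R(j\omega)|^2 .
$$

**Theorem 2.** Let $\lambda>0$ and let $\psi$ be admissible. The system (1), (2) is exponentially ISS if both of the following conditions hold.

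(i) The linear loop in which the reset element is replaced by its static gain $1/\lambda$ is stable.

(ii) There exist $\beta\in\mathbb R$, $\nu\in[0,1)$ and $\delta>0$ such that, at every real $\omega$ for which $G(j\omega)$ is finite,

$$
\Phi(\omega):=(\lambda^2+\omega^2)\big(\beta\mathcal N_\chi+\mathcal N_\Upsilon+\nu\mathcal N_\psi\big)\ge\delta\big(1+|G(j\omega)|^2\big).
$$

Condition (i) is a Nyquist test on $G/\lambda$. For fixed $\psi$, condition (ii) is linear in $(\beta,\nu)$.

**Proof.** The proof has three steps.

- Step 1: Condition (ii) is rewritten as a small gain condition around a PD controller.
- Step 2: This controller is shown to stabilize $G$.
- Step 3: The hypotheses of Lemma 3 are verified.

Since $\omega^2|G|^2/(1+|G|^2)$ is bounded, (ii) persists under small changes of $\nu$, $b$ and $c$. Hence it can be assumed that $\nu>0$. It can also be assumed that $\Gamma>0$: otherwise $\gamma\le0$, and a slight decrease of $\omega_2$ gives $h_1<h_2$.

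*Step 1.* Let $\varepsilon=(1-\nu)\lambda>0$. Substituting $L=C_RG$ gives

$$
\Phi=\varepsilon+\Re\big((1+\beta\lambda-j\beta\omega)G\big)+(\nu\psi+\beta)|G|^2.\tag{12}
$$

Define $Q(s)=k_0+k_1s$ and $r(s)=r_0+r_1s$, with $r_0,r_1>0$, by

$$
k_0=\frac{1+\beta\lambda}{2\varepsilon},\qquad k_1=-\frac{\beta}{2\varepsilon},
$$

$$
r_0^2=\Big(\frac1\lambda-k_0\Big)^2+\frac\nu\varepsilon\Big(\frac1\lambda-c\Big),\qquad r_1^2=k_1^2+\frac{\nu b}{\varepsilon}.
$$

This is possible by (3). One has $\varepsilon(k_0^2-r_0^2)=\nu c+\beta$. Therefore, on the imaginary axis,

$$
\Phi=\varepsilon\big(|1+QG|^2-|rG|^2\big),\qquad |Q-1/\lambda|\le|r|.\tag{13}
$$

By (ii) and continuity, $|d_G+Qn_G|>|rn_G|$ on the whole imaginary axis. Letting $\omega\to\infty$ gives $|1+k_1CB|>r_1|CB|$.

*Step 2.* Let $Q_t=(1-t)/\lambda+tQ$ for $t\in[0,1]$. By Step 1, the polynomial $d_G+Q_tn_G$ has no imaginary root, and its leading coefficient $1+tk_1CB$ does not vanish. It is Hurwitz at $t=0$ by (i), and hence also at $t=1$. Consequently $M=rG/(1+QG)$ is proper and stable, and $\|M\|_\infty<1$.

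*Step 3.* With $\mu=\varepsilon(r_0r_1-k_0k_1)$, comparison of coefficients gives

$$
\sigma=\varepsilon\big[(r_0e+r_1v)^2-f^2\big],\qquad f=x-k_0e-k_1v .
$$

Thus Lemma 3(a) holds with $a=r_0/r_1$.

Now put $e=-C\zeta$ and $v=-C(A\zeta+Bx)$. Since $1+k_1CB\ne0$, the variable $f$ can replace $x$ as the input of $\dot\zeta=A\zeta+Bx$. The new state matrix is Hurwitz by Step 2, and the transfer function from $f$ to $r_0e+r_1v$ is $-M$. The strict bounded real lemma [18] provides $P_0>0$ such that

$$
2\zeta^TP_0(A\zeta+Bx)+(r_0e+r_1v)^2-f^2
$$

is negative definite. Hence Lemma 3(b) holds with $P=\varepsilon P_0$. ∎

**Corollary 1.** If $\lambda>0$ and the $H_\beta$ condition holds, then (i) and (ii) hold with $\nu=0$.

**Proof.** For $\nu=0$, the real part of $(\beta L+C_R)/(1+L)$ is $\Phi/|j\omega+\lambda+G|^2$. The SPR property bounds it below by a positive multiple of $1/(1+\omega^2)$. Since $(s+\lambda)d_G+n_G$ is Hurwitz, (ii) follows.

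For $0\le t\le1/\lambda$ consider the monic polynomial $(s+\lambda)d_G+(1+ts)n_G$. At an imaginary root one would have $G=-(\lambda+j\omega)/(1+jt\omega)$. This gives $\mathcal N_\chi=0$ and $\Phi=\lambda+\Re G\le0$, contradicting (ii). So the polynomial remains Hurwitz up to $t=1/\lambda$, where it equals $(s+\lambda)(d_G+n_G/\lambda)$. This proves (i). ∎

### 4.2 Reset control systems with CI or PCI

**Theorem 3.** Let $\lambda=0$ and let $\psi$ be admissible. The system (1), (2) is exponentially ISS if, for some $\tau>0$ and $\nu\in[0,1)$,

$$
H(s)=\frac{(1+\tau s)G(s)}{1+Q(s)G(s)},\qquad Q(s)=\nu c-\tau-\frac{\nu b}{\tau}s,
$$

is proper and SPR. This requires $G$ to have relative degree one or two.

**Proof.** Take $\beta=-\tau$ and $2\mu=\nu b/\tau+\tau(\tau-\nu c)$. Then

$$
\sigma=(e+\tau v)f,\qquad f=x+(\tau-\nu c)e+\frac{\nu b}{\tau}v ,
$$

so Lemma 3(a) holds with $a=1/\tau$.

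Properness of $H$ implies $1-\nu bCB/\tau\ne0$, so $f$ can again be used as the input. The new state matrix is Hurwitz, because every root of $d_G+Qn_G$ is a pole of $H$ or equals $-1/\tau$. The transfer function from $f$ to $-(e+\tau v)$ is $H$. For a Hurwitz realization of an SPR function, the Meyer–Kalman–Yakubovich lemma [12, Lemma 3.5.4] provides $P>0$ and $\delta>0$ with

$$
2\zeta^TP(A\zeta+Bx)\le-(e+\tau v)f-\delta|\zeta|^2 .
$$

This is Lemma 3(b). ∎

### 4.3 Exactness of the admissible range

The next result shows that Definition 3 is not an artefact of the storage function.

**Theorem 4.** Let $\lambda>0$ and $0\le\gamma<1$, and let $\psi$ be a multiplier which is not admissible. Then there is a strictly proper rational $G$ that satisfies (i) and (ii) of Theorem 2 with this $\psi$, and for which (1), (2) with $w=0$ has a non-zero periodic solution. Along this solution all zeros of $e$ are simple.

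**Proof.** See Appendix C. ∎

For these elements, conditions (i) and (ii) therefore guarantee stability for every plant if and only if $h_1\le h_2$ and $\gamma\le\Gamma$. For an individual plant they remain sufficient conditions.

## 5 Illustrative Examples

For a class of motion control loops the test reduces to one inequality at one frequency.

**Corollary 2.** Let $1/L(s)=D(s)=a_3s^3+a_2s^2+a_1s+a_0$, with $a_3,a_2>0$ and $a_1,a_0\ge0$. Suppose that either $\lambda>0$ and $D(-\lambda)>0$, or $\lambda=a_0=0$. Define

$$
\omega_c=\sqrt{(1+a_0)/a_2},\qquad\theta_L=\omega_c(a_3\omega_c^2-a_1).
$$

If $\theta_L<\theta_\psi(\omega_c)$ for some admissible $\psi$, then the system is exponentially ISS.

For comparison, the base linear system is stable if and only if $\theta_L<0$, and the DF places the stability boundary at $\theta_L=\theta_{DF}(\omega_c)$.

**Proof.** Let $\lambda>0$, $y=\omega^2$ and $Z=-1/G(j\omega)$. By (12),

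$$
\frac{\Phi}{|G|^2}=F(y)+(1-\nu)(\lambda|Z|^2-\psi),\qquad F(y)=\psi-\Re Z+\beta(1+a_0-a_2y).
$$

Here

$$
\Re Z=\frac{a_3y^2+(\lambda a_2-a_1)y-\lambda a_0}{\lambda^2+y},
$$

which is an affine function of $y$ minus $\lambda D(-\lambda)/(\lambda^2+y)$. Hence $F$ is convex. Choose $\beta$ so that $F'(\omega_c^2)=0$. Then

$$
F(y)\ge F(\omega_c^2)=\frac{\omega_c(\theta_\psi(\omega_c)-\theta_L)}{\lambda^2+\omega_c^2}>0 .
$$

Any $\nu\in[0,1)$ with $(1-\nu)c<F(\omega_c^2)$ now gives (ii). Condition (i) concerns the cubic $D(s)+1+s/\lambda$. By the Routh test it is Hurwitz when $\theta_L<\omega_c/\lambda$, and this holds by (3) and (11).

If $\lambda=0$, then

$$
H(s)=\frac{1+\tau s}{a_3s^2+(a_2-\nu b/\tau)s+a_1+\nu c-\tau}.
$$

This is SPR when $(a_3+\nu b)/a_2<\tau<a_1+\nu c$. Such a $\tau$ exists if $\theta_L<\nu\theta_\psi(\omega_c)$, which holds for $\nu$ close to one. ∎

### 5.1 A mass controlled by a CgLp compensator

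Consider a mass controlled by a GFORE in series with the lead filter $(s+\lambda)/(1+s/p)$, where $p>\lambda$. Then

$$
L(s)=\frac{k}{s^2(1+s/p)},\qquad\omega_c=\sqrt k,\qquad\theta_L=\omega_c/p .
$$

The base linear system is unstable for every $k>0$, so the tests of [3,7,11] never apply. Corollary 2 certifies stability whenever the lag $\arctan(\omega_c/p)$ is smaller than $\arctan\theta_\psi(\omega_c)$. Rounded values for $\lambda=1$ are listed below. In the last row $\Gamma\approx0.360$.

| $\gamma$ | $\omega_c$ | $(\omega_1,\omega_2)$ | $(h_1,h_2)$ | Certified lead | DF lead |
|---|---|---|---|---|---|
| 0 | 1 | (0.57, 1.95) | (1.847, 1.854) | 16.6° | 18.4° |
| 0 | 3 | (1.14, 5.25) | (0.632, 0.634) | 36.0° | 37.7° |
| 0 | 10 | (2.27, 17.4) | (0.183, 0.184) | 45.8° | 47.5° |
| 0.35 | 3 | (1.5, 5) | (0.392, 0.668) | 23.1° | 24.1° |

For $\gamma=0$ and $k=9$, stability is proved for $p\ge4.14$, while the DF boundary is $p\approx3.88$.

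### 5.2 A servo controlled by a Clegg integrator

Let $\lambda=0$, $0\le\gamma<1$ and $\ell=(1-\gamma)/(1+\gamma)$. The choice $\Omega=\sqrt3\,\omega_c$, $c=\ell\pi/\Omega$ is admissible and gives

$$
\theta_\psi(\omega_c)=\frac{2\pi\ell}{3\sqrt3},\qquad\theta_{DF}=\frac{4\ell}{\pi}.
$$

Their ratio is $\pi^2/(6\sqrt3)\approx0.95$ for every such $\gamma$. For $\gamma=0$ the two leads are $50.4^\circ$ and $51.9^\circ$.

For $G(s)=k/(s(s+1))$ the base linear system is unstable for every $k>0$. By Corollary 2 the reset control system is exponentially ISS for

$$
0<k<\frac{4\pi^2\ell^2}{27}\approx1.46\,\ell^2 .
$$

The DF boundary is $k=16\ell^2/\pi^2\approx1.62\,\ell^2$.

## 6 Conclusion

The phase lead of a first order zero-crossing reset element has been expressed as an integral inequality. The resulting FRF conditions certify loops that are stable only because of reset, and in the examples they come within two degrees of the DF prediction. For the GFORE they contain the $H_\beta$ condition, and for $0\le\gamma<1$ their multiplier range is exact.

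Shaping filters, second order elements and CI loops with plant relative degree above two are not covered. For negative $\gamma$ the method certifies no more lead than for $\gamma=0$. These cases are left for future study.

## Appendix A. Proof of Lemma 1

The subscript $*$ is omitted, and $W=e\dot x-x\dot e$.

**The case $\lambda=0$.** Here $h=\pi/\Omega$ and $\Gamma=(h-c)/(h+c)$. Statements (a) and (b) follow by substitution. Moreover,

$$
W=2+2\cos\Omega t+\Omega(t+c)\sin\Omega t,
$$

which is positive on $[0,h)$. For $t\in(-h,0)$ put $u=\Omega(t+h)\in(0,\pi)$. Since $c\le h$,

$$
W\ge2-2\cos u-u\sin u=\big(2\tan(u/2)-u\big)\sin u>0 .
$$

**The case $\lambda>0$.**

*Step 1: the identities.* The relation $\dot x=e-\lambda x$ holds term by term. So does (4), because $\sin\varphi_i\cos\varphi_i/\omega_i=\lambda/(\lambda^2+\omega_i^2)=\psi(\omega_i)$.

By (4) and $\dot y=\lambda y-e$, the left side of (5) is constant. Its value at $t=0$, multiplied by $\lambda$, is $\dot x(0)^2-(1-\lambda c)e(0)^2$. This vanishes by (3), since $\dot x(0)=\sin\varphi_1+\sin\varphi_2$. This proves (a).

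*Step 2: the first zero.* One has $e(0)>0$. Suppose $h_2<\pi/(2\omega_1)$. At $t=h_2\ge h_1$ the first term of $e$ is at most $1$ and the second equals $-1$, so $e(h_2)\le0$. Otherwise, at $t=\pi/(2\omega_1)$ the first term vanishes and the second is negative.

In both cases $h$ exists, $h\le h_2$ and $\omega_1h<\pi/2$. Then $e(h)=0$ forces $\cos\omega_2h<0$, which proves (d).

At $t=h$, equations (4) and (5) give

$$
x(h)+x(-h)=2b(\omega_2^2-\omega_1^2)\frac{\cos\omega_1h}{\sin\varphi_1}>0,\qquad\lambda x(h)x(-h)=-b\dot e(h)^2.\tag{A.1}
$$

Since $e>0$ on $(-h,h)$, also $x(h)>\exp(-2\lambda h)x(-h)$. Together these imply $x(h)>0$ and $0\le\Gamma<1$.

*Step 3: the case $h_1=h_2$.* Let $u_i=\cos\omega_it$. Both functions satisfy $\dot u_i=-\lambda u_i$ at $h_2$, so $u_1\dot u_2-u_2\dot u_1$ vanishes at $0$ and at $h_2$. Its derivative $(\omega_1^2-\omega_2^2)u_1u_2$ changes sign once in between, from negative to positive. Hence $u_2/u_1$, and with it $e/u_1$, decreases strictly on $[0,h_2]$. Since $e(h_2)=0$, it follows that $h=h_2$. Finally $x(-h_2)=0$, so $\Gamma=0$.

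*Step 4: the case $h_1<h_2$.* Put $\alpha_i=\omega_it-\varphi_i$, $\Sigma=(\alpha_1+\alpha_2)/2$ and $\Delta=(\alpha_2-\alpha_1)/2$. For $|t|\le h$,

$$
2|\Delta|\le(\omega_2h_2+\varphi_2)-(\omega_1h_2+\varphi_1)<\pi ,
$$

so $\cos\Delta>0$.

If $\Gamma=0$, then (A.1) gives $x=\dot x=\ddot x=0$ at $-h$. This means $\cos\alpha_1=\cos\alpha_2=0$ and $\sin\alpha_1=-\sin\alpha_2$, hence $\cos\Delta=0$, a contradiction. Thus $\Gamma>0$, which completes (b). By (A.1), $\dot e(h)<0<\dot e(-h)$, so $W(\pm h)>0$.

Expanding $W=\dot x^2-x\ddot x$ gives

$$
W=2+2\sin\alpha_1\sin\alpha_2+\Big(\frac{\omega_1}{\omega_2}+\frac{\omega_2}{\omega_1}\Big)\cos\alpha_1\cos\alpha_2=\frac{f_+f_-}{\omega_1\omega_2},
$$

where

$$
f_\pm=(\omega_1+\omega_2)\cos\Delta\pm(\omega_2-\omega_1)\sin\Sigma .
$$

At $t=\pm h$ the product and the sum of $f_+$ and $f_-$ are positive, so both factors are positive. Furthermore,

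$$
\dot f_\pm=\tfrac12(\omega_2^2-\omega_1^2)(-\sin\Delta\pm\cos\Sigma).
$$

At a critical point of either factor, $|\sin\Sigma|=\cos\Delta$, so that factor is at least $2\omega_1\cos\Delta>0$. The minimum of each factor on $[-h,h]$ is therefore positive, which proves (c). ∎

## Appendix B. Proof of Lemma 3

Below, $K$ denotes constants that do not depend on the solution or on $w$.

*Step 1: a non-negative storage function.* For $e\ge0$ let

$$
U(x,e)=\nu S(x,e)+\tfrac12(1-\nu)x^2-\beta xe+\mu e^2 .
$$

By (6), $\dot U\le\sigma(x,e,\dot e)$ whenever $\dot x=e-\lambda x$. Start from any point and take $\dot e=-ae$. By (a), $U$ does not increase. The pair $(x,e)$ converges to a point $(x_\infty,0)$, at which $U\ge0$. Hence $U\ge0$ everywhere.

*Step 2: the Lyapunov function.* Let $R=(1+|D_w|)\|w\|_\infty$, $e_0=-C\zeta$ and

$$
\tilde e=\operatorname{sign}(e_0)\max(|e_0|-R,0).
$$

Since $|e-e_0|\le R$, one has $q\tilde e\ge0$ at all times and $\tilde e=0$ at resets. Also $|\tilde e-e_0|\le R$, and $|\dot{\tilde e}|\le|\dot e_0|$ almost everywhere. Define

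$$
V=\zeta^TP\zeta+\nu S(qx,q\tilde e)+\tfrac12(1-\nu)x^2-\beta xe_0+\mu e_0^2+\frac{2|\beta|R|x|}{1-|\gamma|}+K_0R^2 .
$$

By Step 1, $V\ge\zeta^TP\zeta-2|\mu|R|e_0|+K_0R^2$. For a large enough constant $K_0$, therefore,

$$
0\le V\le K(|z|^2+R^2).\tag{B.1}
$$

At a reset $|e_0|\le R$. The term $-\beta xe_0$ then increases by at most $2|\beta|R|x|$, and the term containing $|x|$ decreases by exactly this amount. By (7),

$$
V^+\le V-\tfrac12(1-\nu)(1-\gamma^2)x^2.\tag{B.2}
$$

Between resets, $\dot x$ differs from both $\tilde e-\lambda x$ and $e_0-\lambda x$ by at most $2R$. Likewise $\dot\zeta$ differs from $A\zeta+Bx$ by at most $KR$. The gradient of $S$ grows linearly. Hence (6) and (b) give, almost everywhere,

$$
\dot V\le-\delta|\zeta|^2+KR(|z|+R).\tag{B.3}
$$

*Step 3: decay.* Suppose the solution is defined on $[t,t+1]$, with values at $t$ and $t+1$ taken before any reset. Let $x_k$ denote the values of $x$ just before the resets in $[t,t+1)$. Then

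$$
|z(t)|^2\le K\Big(\int_t^{t+1}|\zeta|^2ds+\sum_kx_k^2+R^2\Big).\tag{B.4}
$$

If there is no reset, (B.4) holds because the base linear system is observable from $\zeta$, as $B\ne0$.

If there is a reset, integration up to the first one gives $|x(t)|\le K(|x_1|+\int_t^{t+1}|e|)$. Moreover $|x(s)|\le|x(t)|+\int_t^{t+1}|e|$ on the whole interval. Variation of constants in (2) gives $|\zeta(t)|\le K(|\zeta(s)|+\sup|x|+R)$ for every $s$ in the interval. Squaring and integrating in $s$ proves (B.4).

Resets do not increase $|z|$, so Gronwall's inequality gives $|z(s)|\le K(|z(t)|+R)$ on $[t,t+1]$. Combining this with (B.2)–(B.4) and Young's inequality yields, for some $\delta_1>0$,

$$
V(t+1)\le V(t)-\delta_1|z(t)|^2+KR^2 .
$$

By (B.1), it follows that $V(t+1)\le(1-\delta_2)V(t)+KR^2$ for some $\delta_2\in(0,1)$, and that $\delta_1|z(t)|^2\le V(t)+KR^2$. Iteration gives the estimate of Definition 1 at every integer $t$ with $t+1<T$. Gronwall's inequality extends it to all $t<T$. ∎

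## Appendix C. Proof of Theorem 4

The proof has three steps.

- Step 1: A periodic input is found, each harmonic of which receives less lead than $\theta_\psi$.
- Step 2: Plants that pass the test and nearly match these harmonics are constructed.
- Step 3: One complex parameter is adjusted to close the loop exactly.

*Step 1.* If $h_1>h_2$, decrease $\omega_2$ until $h_1=h_2$, and call the new multiplier $\psi'$. This is possible because $h_2>h_1$ at $\omega_2=\omega_1$. The two multipliers agree at $\omega_1$ and $b$ has increased, so $\psi'<\psi$ on $(\omega_1,\infty)$. In this case $\psi'$ has $\Gamma=0\le\gamma$. If $h_1\le h_2$, set $\psi'=\psi$, so that $\gamma>\Gamma$. In this step $e_*$, $x_*$, $h$ and $\Gamma$ refer to $\psi'$.

Let $T=2h$ and $\Omega_n=n\pi/T$, where $n$ always denotes a positive odd integer. Consider a continuous input with $e(t+T)=-e(t)$ and $e>0$ on $(0,T)$. The element has an antiperiodic response, whose jump at $t=0$ is

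$$
\mathcal J(e)=\frac{1-\gamma}{1+\gamma \exp(-\lambda T)}\int_0^T\exp(-\lambda(T-t))\,e(t)\,dt .
$$

In the sense of distributions,

$$
\dot x+\lambda x=e+\frac{2\mathcal J(e)}{T}\sum_n\cos\Omega_nt.\tag{C.1}
$$

If $e=\sum_n e_n\sin\Omega_nt$ and $e_n\neq0$, the ratio of the $n$th harmonics of $x$ and $e$ is

$$
Z_n=\frac{1+j\theta_n}{\lambda+j\Omega_n},\qquad\theta_n=\frac{2\mathcal J(e)}{Te_n}.
$$

By (11), $\Re Z_n<\psi(\Omega_n)$ if and only if $\theta_n<\theta_\psi(\Omega_n)$.

For the reset factor $\Gamma$, the response to $e_*(t-h)$ on $(0,T)$ is $x_*(t-h)$. Denote its jump by $J_*>0$, and the sine coefficients of the input by $e_n^*$. Multiply the shifted equation (4) by $\sin\Omega_nt$ and integrate by parts. Since this sine is symmetric about $T/2$, the sine coefficient of the response is $\psi'(\Omega_n)e_n^*$. Comparison with (C.1) gives

$$
e_n^*=\frac{2J_*}{T\theta_{\psi'}(\Omega_n)} .
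$$

By Lemma 1(d), $\theta_{\psi'}(\Omega_1)>0$ and $\theta_{\psi'}(\Omega_n)<0$ for $n\ge3$. Also $e_n^*=O(n^{-3})$, so the sine series converges in $C^1[0,T]$.

Return to the reset factor $\gamma$, and take $e=e_*(t-h)+d\sin\Omega_1t$. The jump $\mathcal J(e)$ is affine and increasing in $d$. It equals $J_*$ at some $d_0\ge0$, and $d_0>0$ if $\gamma>\Gamma$. In both cases above, therefore, $\theta_1<\theta_\psi(\Omega_1)$ at $d=d_0$.

Fix $d$ slightly larger than $d_0$, so that this inequality persists. Then $\mathcal J(e)>J_*$, and for $n\ge3$

$$
\theta_n=\frac{\mathcal J(e)}{J_*}\theta_{\psi'}(\Omega_n)<\theta_{\psi'}(\Omega_n)\le\theta_\psi(\Omega_n).
$$

This input is positive on $(0,T)$ and has non-zero slopes at both ends. Truncating its series at a large odd $N$ preserves all these properties. Call the truncation $\bar e$, and put $J=\mathcal J(\bar e)$. Its ratios satisfy $\Re Z_n<\psi(\Omega_n)$ for all $n\le N$.

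*Step 2.* Take $\beta=0$. Choose $\nu\in(0,1)$ so close to one that

$$
\varepsilon|Z_n|^2-\Re Z_n+\nu\psi(\Omega_n)>0,\qquad n\le N .
$$

Here $\varepsilon$, $k_0$ and $r$ are defined from $\psi$ as in Step 1 of the proof of Theorem 2; identity (13) does not use admissibility. The displayed expression equals $\varepsilon(|k_0-Z_n|^2-|r(j\Omega_n)|^2)$. Hence the numbers

$$
M_n=\frac{r(j\Omega_n)}{k_0-Z_n}
$$

lie in the open unit disc.

Set $m_n=M_n$ for $3\le n\le N$, and let $m_1$ range over a small closed disc $\mathcal D$ centred at $M_1$ and contained in the open unit disc. For $\eta>0$ define

$$
M(s)=\sum_{n\le N}\Big(\frac{\eta m_n}{s-j\Omega_n+\eta}+\frac{\eta\overline{m_n}}{s+j\Omega_n+\eta}\Big),\qquad G=\frac{M}{r-k_0M}.
$$

For small $\eta$, and uniformly in $m_1\in\mathcal D$:

- $\|M\|_\infty<1$;
- $M(j\Omega_n)=m_n+O(\eta)$ for $n\le N$;
- $M(j\Omega_n)=O(\eta/n)$ for $n>N$.

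By (13),

$$
\frac{\Phi}{1+|G|^2}=\frac{\varepsilon|r|^2(1-|M|^2)}{|r-k_0M|^2+|M|^2},
$$

which is bounded away from zero, so (ii) holds. Moreover,

$$
\frac{G}{1+G/\lambda}=\frac{M}{r+(1/\lambda-k_0)M}.
$$

This is stable, because $|1/\lambda-k_0|\le r_0\le|r(s)|$ for $\Re s\ge0$. So (i) holds.

*Step 3.* Define

$$
F_n(m)=\frac{-m}{(\lambda+j\Omega_n)(r(j\Omega_n)-k_0m)+m},
$$

$$
e(t)=\frac{2J}{T}\,\Re\sum_nF_n\big(M(j\Omega_n)\big)\exp(j\Omega_nt).\tag{C.2}
$$

Then $F_n(M(j\Omega_n))$ is the value of $-G/(s+\lambda+G)$ at $j\Omega_n$, and $F_n(M_n)=1/(j\theta_n)$.

The terms with $n>N$ are $O(\eta/n^3)$. As $\eta\to0$, the signal $e$ therefore converges in $C^1$, uniformly on $\mathcal D$, to $\bar e$ with its first harmonic replaced by $(2J/T)\Re\big(F_1(m_1)\exp(j\Omega_1t)\big)$.

Consider the map

$$
m_1\mapsto\big(e(0),\ \mathcal J(e)-J\big)\in\mathbb R^2 .
$$

In the limit $\eta=0$ it vanishes at $M_1$. It is a local diffeomorphism there, for three reasons: $F_1$ is a non-degenerate Möbius map, the cosine coefficient of the first harmonic equals $e(0)$, and $\mathcal J(\sin\Omega_1t)\ne0$. If $\mathcal D$ is small, the limit map has non-zero Brouwer degree on $\mathcal D$. Hence the map has a zero in $\mathcal D$ for every sufficiently small $\eta$.

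Take $\mathcal D$, and then $\eta$, small enough. At this zero, $e$ is $C^1$-close to $\bar e$ and vanishes at $0$ and $T$. It is therefore positive on $(0,T)$ with simple zeros.

Its antiperiodic response $x$ has jump $J$. By (C.1) and (C.2), every harmonic of $e$ equals $-G(j\Omega_n)$ times the corresponding harmonic of $x$, and all the values $G(j\Omega_n)$ are finite. The antiperiodic solution of $\dot\zeta=A\zeta+Bx$ thus satisfies $-C\zeta=e$. This is a non-zero periodic solution of (1), (2). ∎
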